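# Worst-Case Historical Sample Size for Optimized Diffusion Imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient directions for a short diffusion MRI scan can be optimized using Gaussian priors that are estimated, voxel by voxel, from historical subjects. The method of Consagra, Venkataraman and Zhang assumes more subjects than spherical harmonics. This paper determines how far that requirement can be lowered when the task is to select a common design of $M$ directions. We assume $V$ independent voxels, exactly observed historical signals, a finite set of at least $2M$ candidate directions, and a ratio of prior variance to noise variance that is at most $\gamma\ge16$ everywhere and at least one on average. Designs are judged under the true priors, in the worst case over priors of any finite harmonic degree. When $V$ exceeds a fixed polynomial in $\gamma$ and the number of candidates, the number of subjects needed to come within any fixed factor of the optimal risk has order
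$$\min\Big\{M,\ (M\gamma)^{1/3}+\frac{M\gamma}{\log^2V}\Big\}.$$
Once $\gamma$ exceeds a constant times $M^8$, it is exactly $M+2$. The cube-root and $M+2$ lower bounds hold however many voxels are pooled. They come from populations that need different designs but generate identically distributed historical data.

## I. Introduction

High angular resolution diffusion imaging samples a function on the sphere in every voxel of the brain. Each gradient direction costs scanning time, and all voxels are measured along the same directions. Consagra, Venkataraman and Zhang [1] choose these directions from data. They estimate a Gaussian process prior in each voxel from $N$ densely scanned subjects, and then select $M$ directions to reduce the expected reconstruction error summed over voxels. Their experiments use 240 subjects and 10,000 randomly drawn white matter voxels.

The guarantee in [1] treats the prior as known, as does other work on greedy Bayesian design [2]–[4]. For the estimation step, [1] assumes $N>J$, where $J$ is the number of spherical harmonics, and reports stable simulations for $N\ge50$. Dense scans of a clinical population are scarce, while voxels are plentiful. This raises a question: **how few historical subjects suffice to select a good common design, and to what extent can voxels replace them?**

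The closest results concern a single linear regression in dimension $d$ with unknown covariance. Verzelen and Gassiat [5] proved lower bounds for estimating its explained variance. Kong and Valiant [6] estimated this quantity from $o(d)$ samples, using unbiased estimates of polynomials in the covariance. They proved corresponding lower bounds at fixed accuracy, and a lower bound $cd$ in the absence of norm constraints. Those lower bounds concern one data set, whereas ours must survive the pooling of arbitrarily many voxels. Applied directly here, the polynomial of [6] needs degree, and hence sample size, of order $\sqrt{M\gamma}$. Pooling many small samples has been studied for scalar parameters [7].

Several of our tools have precedents. Moment matching with a Chebyshev polynomial and an atom at zero is used for support size estimation [8], and moment matching also gives lower bounds for quantum spectra [9]. Randomized preconditioning, and cube-root trade-offs between rank and polynomial degree, appear in numerical linear algebra [10], [11].

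Under the model of Section II-A, and with polynomially many voxels, our contributions are as follows.

1. We show that $M+2$ subjects always suffice, whatever $J$ is. With $M+1$ subjects and $\gamma\ge CM^8$, every selection rule loses a factor of at least $c\sqrt\gamma/M^4$ on some population.
2. We show that unlimited pooling lowers the requirement to order $\min\{M,(M\gamma)^{1/3}\}$, and no further.
3. We determine the joint dependence on $M$, $\gamma$ and $V$ up to constants, with no logarithmic gaps.

Section II gives the model and the selection rule. Section III gives the lower bounds, and Section IV discusses their scope. Technical proofs are in the supplemental material.

## II. Methods

### A. Statistical Model and Design Risk

Let $\mathcal A\subset\mathbb S^2$ be a finite set with no antipodal pair and with $|\mathcal A|\ge2M$. A design is a vector $P=(p_1,\dots,p_M)\in\mathcal A^M$. Repetitions are allowed, as in the global design problem of [1]. Surface measure is normalized to one.

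In one voxel, the signal $X$ is a Gaussian combination of the first $J$ even spherical harmonics. We identify $X$ with its coefficient vector, which has mean $\mu$ and covariance $\Sigma$. After scaling the known noise variance to one, a new scan returns
$$Y=(X(p_1),\dots,X(p_M))^\top+\epsilon,\qquad \epsilon\sim\mathcal N(0,I_M).$$
The risk of the conditional mean estimator is
$$R(\Sigma,P)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2 .$$

A *population* $\nu$ is the distribution of $(\mu,\Sigma)$ over voxels, and $R_\nu(P)=\mathbb E_\nu R(\Sigma,P)$ is the multi-voxel criterion of [1]. For $\gamma\ge16$, let $\mathcal C_\gamma$ contain all populations, with any finite $J$, such that
$$\sup_{p\in\mathbb S^2}\operatorname{Var}X(p)\le\gamma\ \text{ in every voxel},\qquad \mathbb E_\nu\operatorname{tr}\Sigma\ge1 .$$

The historical data consist of $V$ independent voxels. In each, a prior is drawn from $\nu$, and $N\ge2$ independent signals from that prior are observed exactly. A possibly randomized rule maps these data to a design $\widehat P$. We study
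$$\varrho(N,V)=\inf_{\widehat P}\ \sup_{\nu\in\mathcal C_\gamma}\ \frac{\mathbb E\,R_\nu(\widehat P)}{\min_P R_\nu(P)} .$$

Throughout, $n=N-1$. The letters $c,C$ denote positive absolute constants, and $c_\tau,C_\tau$ depend only on a tolerance $\tau>1$. For matrices, $\|\cdot\|$ is the operator norm and $^+$ denotes the pseudoinverse.

### B. Risk Estimation From Historical Data

Fix a voxel and a design, and write $R=R(\Sigma,P)$. Orthonormal contrasts turn the $N$ historical signals into $n$ independent centered signals $X_i$. Evaluating these at $P$ and adding simulated noise gives $n$ independent centered copies $(Y_i,X_i)$ of $(Y,X)$.

Let $\Gamma=\operatorname{Cov}Y$, so that $\operatorname{tr}\Gamma\le2M\gamma$. Write $X_i=B_*^\top Y_i+e_i$, where $e_i$ is independent of $Y_i$ and $\mathbb E\|e_i\|^2=R$. The measurement noise alone contributes $\|B_*\|_F^2$ to $R$. Hence
$$\|B_*\|_F^2\le R\le\operatorname{tr}\Sigma=R+\|\Gamma^{1/2}B_*\|_F^2\le3M\gamma R. \tag{1}$$

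*1) The case $n>M$.* Regress the $X_i$ on the $Y_i$, and let $\widehat R$ be the residual sum of squares divided by $n-M$. Conditionally on the $Y_i$, that sum is distributed as the sum of $n-M$ independent copies of $\|e_1\|^2$. Therefore
$$\mathbb E\widehat R=R,\qquad \mathbb E\widehat R^2\le3R^2. \tag{2}$$

This classical fact also controls the plug-in criterion of [1] without rank truncation. For the sample covariance $\widehat\Sigma$,
$$R(\widehat\Sigma,P)=\min_B\ \mathbb E_\epsilon\,\frac1n\sum_i\|X_i-B^\top Y_i\|^2 .$$
Moving the minimum inside the expectation gives a lower bound, and choosing $B=B_*$ gives an upper bound:
$$(1-M/n)R\le\mathbb E R(\widehat\Sigma,P)\le R. \tag{3}$$

*2) The case $n\le M$.* The regression now fits exactly, so its residuals carry no information. Put $k=\lfloor n/2\rfloor$ and $\lambda=2M\gamma/k$. From the first $k$ pairs compute
$$A=\lambda I+\frac1k\sum_{i\le k}Y_iY_i^\top,\qquad B_0=\frac1kA^{-1}\sum_{i\le k}Y_iX_i^\top .$$
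Given these pairs, the vectors $(A^{-1/2}Y_i,\ X_i-B_0^\top Y_i)$ for $i>k$ are independent centered Gaussians with covariance
$$S=\begin{pmatrix}H&h\\h^\top&F\end{pmatrix},\qquad H=A^{-1/2}\Gamma A^{-1/2}.$$
The risk is unchanged by this transformation: $R=\operatorname{tr}F-\operatorname{tr}(h^\top H^{-1}h)$.

We replace $H^{-1}$ by a polynomial. Let $q$ be odd, let $T_q$ be the Chebyshev polynomial, and let $\Lambda\ge1$ be the absolute constant of Lemma S1. Define
$$w(x)=\frac{\Lambda\,T_q(\sqrt{x/\Lambda})^2}{q^2x},\qquad \pi(x)=\frac{1-w(x)}x,\qquad f(S)=\operatorname{tr}F-\operatorname{tr}(h^\top\pi(H)h).$$
Since $w$ is a polynomial with $w(0)=1$, the function $f$ is a polynomial of degree at most $q$ in $S$. Let $\widehat R$ be the unbiased U-statistic for $f(S)$ computed from the last $n-k$ vectors (Lemma S2).

**Proposition 1.** *There is an absolute constant $C_0\ge3$ such that, if $n\le M$ and $q$ is odd with $3\le q\le n/100$,*
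$$R\le\mathbb E\widehat R\le\Big(1+\frac{C_0M\gamma}{nq^2}\Big)R,\qquad \mathbb E\widehat R^2\le C_0^q(M\gamma)^2R^2 .$$

The proof is in Section S1. Preconditioning gains a factor $n$ in the bias, and the polynomial gains a factor $q^2$. The degree is limited by $n$ and, through the variance, by $\log V$.

### C. Design Selection

**Algorithm 1.**

1. For every voxel and every $P\in\mathcal A^M$, compute $\widehat R$ as in Section II-B.
2. Divide the voxels into groups of equal size, discarding any remainder, and average within each group.
3. Return the design whose median group average is smallest.

**Theorem 1.** *Let $\tau>1$ and $V\ge C_\tau(\gamma|\mathcal A|)^{16}$. If*
$$N\ge M+2\qquad\text{or}\qquad N\min\{N,\log V\}^2\ge C_\tau M\gamma,$$
*then $\varrho(N,V)\le\tau$.*

Section S2 specifies $q$ and the number of groups, and proves the theorem.

## III. Lower Bounds

### A. The Required Number of Subjects

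Neither condition on $N$ in Theorem 1 can be substantially weakened.

**Theorem 2.** *Let $\tau>1$ and $V\ge2M$. If*
$$N\le c_\tau M\qquad\text{and}\qquad N\min\{N,\log V\}^2\le c_\tau M\gamma,$$
*then $\varrho(N,V)>\tau$.*

**Theorem 3.** *If $N\le M+1$ and $\gamma\ge CM^8$, then $\varrho(N,V)\ge c\sqrt\gamma/M^4$ for every $V$.*

Solving the conditions of Theorems 1–3 for $N$ gives the main result.

**Corollary 1.** *In the model of Section II-A, fix $\tau>1$ and let $V\ge C_\tau(\gamma|\mathcal A|)^{16}$. Up to factors depending only on $\tau$, the least $N\ge2$ with $\varrho(N,V)\le\tau$ is*
$$\min\Big\{M,\ (M\gamma)^{1/3}+\frac{M\gamma}{\log^2V}\Big\}.$$
*If also $\gamma\ge C_\tau M^8$, it equals $M+2$.*

Both lower bounds are built in a simpler model. Put $\kappa=\gamma/8$. A *scalar model* is a law for the covariance of a centered Gaussian vector $(y,(z_p)_{p\in\mathcal A})$. We require all variances to be at most 2, and the mean variance of $y$ to exceed $1/\kappa$. A measurement at $p$ returns $z_p+\mathcal N(0,1/\kappa)$. Let $v(P)>0$ be the posterior variance of $y$ when the covariance is known, averaged over its law.

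By the *$n$-sample law* of a random covariance $\Omega$, we mean the law of $n$ vectors that are independent $\mathcal N(0,\Omega)$ given $\Omega$.

**Lemma 1.** *Any finite family of scalar models has a corresponding family of populations in $\mathcal C_\gamma$ with two properties.*

*(a) One Markov kernel, common to the family, turns each $n$-sample law into the law of the historical data of a voxel.*

*(b) In each model, $R_\nu(P)/R_\nu(P')\ge v(P)/(2v(P'))$ for all $P,P'$.*

The proof is in Section S3.

### B. The Limit of Pooling

Suppose the measurements are obscured by a nuisance with covariance $\Omega$. If $\Omega$ is singular, a linear combination of measurements cancels the nuisance. The next lemma, proved in Section S5, hides whether this is possible.

**Lemma 2.** *Let $t\ge1$ and $g\ge2$ be integers, let $0<\delta\le1$, and put $d=4g(t+1)$. There are two orthogonally invariant laws, called good and bad, on $d\times d$ matrices $0\preceq\Omega\preceq I$ with the following properties.*

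*(a) Under both laws, $\operatorname{tr}\Omega^+\le18gt^2/\delta$.*

*(b) Under the good law, $\dim\ker\Omega=2g$. Under the bad law, $\mathbb E\dim\ker\Omega\le2g\delta$.*

*(c) If $n\le d/32$, the $n$-sample laws are within total variation distance $g2^{-t}$. They are equal if also $n\le t$.*

*Proof of Theorem 2.* Set
$$K=\lfloor112\tau\rfloor+1,\quad \delta=1/K,\quad t=\min\{n,\lceil\log_2(4VM)\rceil\},\quad g=\Big\lceil\frac{8n}{t+1}\Big\rceil .$$
Then $g\ge4$, $32n\le d\le40n$ and $t\le6\min\{N,\log V\}$. For small enough $c_\tau$, the hypotheses give
$$Kd\le M,\qquad 19K^3dt^2\le\kappa M. \tag{4}$$

Choose $K$ disjoint blocks of $d$ candidate directions. Let $y\sim\mathcal N(0,1)$. On block $a$, put $z=y\mathbf 1+\xi_a$ with $\xi_a\sim\mathcal N(0,\Omega_a)$. The pairs $(\Omega_a,\xi_a)$ are independent of each other and of $y$. Put $z=0$ outside the blocks. In model $0$ every $\Omega_a$ is bad. In model $b\in\{1,\dots,K\}$, the matrix $\Omega_b$ is good and the others are bad.

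Suppose a design measures $p$ exactly $m_p$ times and spends $M_a$ measurements in block $a$. The posterior variance of $y$ is $(1+\sum_a\mathcal I_a)^{-1}$, where
$$\mathcal I_a=\sup_u\frac{(u^\top\mathbf 1)^2}{u^\top\Omega_au+\sum_pu_p^2/(\kappa m_p)} .$$
Here $u\ne0$ is supported on the measured directions of the block, and $\mathcal I_a=0$ if there are none. Let $\Pi_a$ be the orthogonal projection onto $\ker\Omega_a$, and put $\mathcal I_*=\kappa Mg/d$.

*A good design in model $b$.* Spread the budget over block $b$, so that $m_p\ge M/(2d)$ there. The choice $u=\Pi_b\mathbf 1$ gives $\mathcal I_b\ge\kappa M\|\Pi_b\mathbf 1\|^2/(2d)$. The variable $\|\Pi_b\mathbf 1\|^2/d$ is $\mathrm{Beta}(g,d/2-g)$, so
$$\mathbb E\|\Pi_b\mathbf 1\|^{-2}=\frac{d/2-1}{d(g-1)}\le\frac1g .$$
Hence $\min_Pv(P)\le2/\mathcal I_*$.

*Designs that neglect block $b$.* Split $\mathbf 1=(I-\Pi_a)\mathbf 1+\Pi_a\mathbf 1$. The Cauchy–Schwarz inequality gives
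$$\mathcal I_a\le\mathbf 1^\top\Omega_a^+\mathbf 1+\kappa\sum_pm_p(\Pi_a\mathbf 1)_p^2 .$$
By orthogonal invariance, the right side has mean $\mathbb E\operatorname{tr}\Omega_a^++\kappa M_a\,\mathbb E\dim\ker\Omega_a/d$. If $M_b\le2M/K$, then in model $b$, Lemma 2 and (4) give
$$\mathbb E\Big[1+\sum_a\mathcal I_a\Big]\le19K^2gt^2+\frac{6\mathcal I_*}K\le\frac{7\mathcal I_*}K .$$
By Jensen's inequality, such a design has $v(P)\ge(K/14)\min_{P'}v(P')$.

*No rule finds the block.* Every design has $M_b\le2M/K$ for at least half of the blocks. So for some $b$, the selected design has this property with probability at least $1/2$ under model $0$. By Lemmas 1(a) and 2(c), the historical data under models $0$ and $b$ either have the same law or are within distance $Vg2^{-t}\le1/4$. The probability under model $b$ is therefore at least $1/4$. Lemma 1(b) gives $\varrho\ge K/112>\tau$. ∎

### C. The Exact Threshold

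Theorem 3 requires hiding singularity when the dimension exceeds the number of samples by only one. The following lemma is proved in Section S6.

**Lemma 3.** *Let $m=n+1$. There are two laws, called good and bad, on $m\times m$ positive semidefinite matrices of trace at most one, whose $n$-sample laws are equal. The good law is orthogonally invariant and has rank $n$ almost surely. Under the bad law, the residual variance of the last coordinate given the others has mean at least $cm^{-7/2}$.*

*Proof of Theorem 3.* Subjects can be discarded, so it suffices to treat $n=M$. Choose disjoint sets $\mathcal A_1,\mathcal A_2$ of $M$ candidate directions.

Give each voxel a uniformly random type $a\in\{1,2\}$, and let $((z_p)_{p\in\mathcal A_a},y)$ have covariance $\Omega$. At one uniformly random direction of $\mathcal A_{3-a}$, put $z_p=y$. All other $z_p$ are zero. In model $b\in\{1,2\}$, the matrix $\Omega$ is good if $a=b$ and bad otherwise. The mean variance of $y$ is at least $cm^{-7/2}$, which exceeds $1/\kappa$ when $\gamma\ge CM^8$. By Lemmas 1 and 3, the two models give identically distributed historical data for every $V$.

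Consider model $b$ and the design $\mathcal A_b$. In a voxel of type $3-b$ it measures $y$ directly, with squared error $1/\kappa$. In a voxel of type $b$, let $u$ be a unit null vector of $\Omega$. Then $y=-\sum_{i\le n}u_iz_i/u_m$, so the squared error is at most $\min\{1,(\kappa u_m^2)^{-1}\}$. Up to sign, $u$ is uniform on the sphere, so $\mathbb P(|u_m|\le s)\le\sqrt m\,s$. Integrating gives
$$v(\mathcal A_b)\le2\sqrt{m/\kappa}.$$

Now take a design with at most $M/2$ measurements in $\mathcal A_b$. With probability at least $1/4$, a voxel has type $3-b$ and its direction with $z_p=y$ is not measured. Lemma 3 gives $v(P)\ge cm^{-7/2}$.

Every design neglects one of the two sets in this way. Since the data have the same law in both models, for some $b$ the rule neglects $\mathcal A_b$ with probability at least $1/2$. Lemma 1(b) yields $\varrho\ge c\sqrt\kappa/m^4$. ∎

## IV. Conclusion and Discussion

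For selecting directions, the assumption $N>J$ can be replaced by $N\ge M+2$ when enough voxels are pooled. No smaller number gives a guarantee that is independent of the noise level. At moderate $\gamma$ fewer subjects suffice, but beyond the polynomial minimum, voxels help only through $\log^2V$. The benefit stops at order $(M\gamma)^{1/3}$.

The results support the sample size used in [1]. By (3), as $V\to\infty$ the minimizer of the untruncated plug-in criterion is within a factor $(N-1)/(N-1-M)$ of optimal. For $N=240$ and $M=20$, this factor is below $1.1$.

Several limitations should be kept in mind.

- The lower bounds are worst-case statements. They use harmonics of high degree and do not impose a biophysical fiber model.
- Designs are judged under the true priors. Learning the reconstruction rule in each voxel is a separate task and may need more subjects.
- The upper bounds assume independent voxels and exact historical signals. The lower bounds remain valid when historical scans are noisy.
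- Algorithm 1 is not computationally efficient, and the exponents 8 and 16 have not been optimized.

The sample size for priors of a fixed low harmonic degree remains open.

## Supplemental Material

### S1. Proof of Proposition 1

We use two facts about a standard Gaussian matrix $G$ [12, Section 10]. For fixed $U,U'$ and $s\ge1$,
$$\big(\mathbb E\|UGU'\|^s\big)^{1/s}\le\|U\|\|U'\|_F+\|U\|_F\|U'\|+C\sqrt s\,\|U\|\|U'\|. \tag{5}$$
If $G$ is $k\times j$ with $2\le j\le k-4$, then for $u\ge1$,
$$\mathbb P\Big(\|G^+\|\ge\frac{e\sqrt k}{k-j+1}\,u\Big)\le u^{-(k-j+1)}. \tag{6}$$
We also use that the $L^4$ and $L^8$ norms of the length of a Gaussian vector are at most a constant times its $L^2$ norm.

The hypotheses of the proposition give $k\ge150$, $2q+4\le k/8$ and $\lambda\ge1$.

**Lemma S1.** *We have $\operatorname{tr}H\le k$. For an absolute constant $\Lambda\ge1$, we have $\mathbb E\|H\|^s\le(\Lambda/4)^s$ whenever $1\le s\le k/8$.*

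*Proof.* First, $\operatorname{tr}H\le\operatorname{tr}\Gamma/\lambda\le k$.

Diagonalize $\Gamma=\Gamma_1\oplus\Gamma_2$, with the largest $j=\lfloor k/2\rfloor$ eigenvalues in $\Gamma_1$. Then $\|\Gamma_2\|\le\operatorname{tr}\Gamma/(j+1)\le2\lambda$. The matrix with rows $Y_1^\top,\dots,Y_k^\top$ is $\mathbf Y=(\mathbf Y_1,\mathbf Y_2)$, where $\mathbf Y_i=G_i\Gamma_i^{1/2}$ and $G_1,G_2$ are independent standard Gaussian matrices. For $u=(u_1,u_2)$,
$$\|\Gamma_1^{1/2}u_1\|\le\|G_1^+\|\big(\|\mathbf Yu\|+\|\mathbf Y_2\|\|u\|\big).$$
Since $u^\top Au=\|\mathbf Yu\|^2/k+\lambda\|u\|^2$, the Cauchy–Schwarz inequality gives
$$\|H\|\le2+k\|G_1^+\|^2\Big(1+\frac{\|\mathbf Y_2\|^2}{k\lambda}\Big).$$
By (6), $\mathbb P(\sqrt k\|G_1^+\|\ge2eu)\le u^{-k/2}$ for real $u\ge1$. Thus $k\|G_1^+\|^2$ has bounded $L^{k/8}$ norm. By (5), so does the last factor. The two factors are independent, which proves the claim. ∎

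**Lemma S2.** *Let $f$ be a real polynomial of degree at most $q$ on symmetric matrices. From $m\ge2q$ independent $\mathcal N(0,S)$ vectors one can form an unbiased estimator $\widehat f$ of $f(S)$ with*
$$\mathbb E\widehat f^{\,2}\le\mathbb E\big|f\big(S+m^{-1/2}S^{1/2}(Z+Z^\top)S^{1/2}\big)\big|^2,$$
*where $Z$ has independent standard complex Gaussian entries.*

*Proof.* There is a unique symmetric function of $q$ matrices that is affine in each argument and equals $f$ on the diagonal. Let $\widehat f$ be its average over all $q$-subsets of the sample outer products. This estimator is unbiased.

Write the outer products as $S+S^{1/2}W_iS^{1/2}$, with $W_i=g_ig_i^\top-I$ and $g_i$ standard Gaussian. Expand $f(S+S^{1/2}WS^{1/2})=\sum_{j\le q}f_j(W,\dots,W)$, with $f_j$ symmetric and $j$-linear. By uniqueness,
$$\widehat f=\sum_{j\le q}\binom mj^{-1}\sum_{i_1<\dots<i_j}f_j(W_{i_1},\dots,W_{i_j}).$$
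This is Hoeffding's decomposition, and its terms are orthogonal. In a Frobenius-orthonormal basis of the symmetric matrices, the coordinates of $W_i$ are uncorrelated with variance 2. Thus
$$\mathbb E\widehat f^{\,2}=\sum_j\binom mj^{-1}2^j\|f_j\|_F^2\le\sum_jj!\,(4/m)^j\|f_j\|_F^2 .$$
In the same basis, $\zeta=(Z+Z^\top)/2$ has independent standard complex Gaussian coordinates. The variables $f_j(\zeta,\dots,\zeta)$ are therefore orthogonal, with second moments $j!\|f_j\|_F^2$. The last sum equals the stated bound. ∎

*Bias.* Put $D=H^{-1}h=A^{1/2}(B_*-B_0)$. Then
$$D=A^{-1/2}\Big(\lambda B_*-\frac1k\sum_{i\le k}Y_ie_i^\top\Big).$$
Given $\mathbf Y$, this matrix is Gaussian. Using (1) and $\operatorname{rank}\mathbf Y\le k$,
$$\mathbb E\big[\|D\|_F^2\mid\mathbf Y\big]\le\lambda\|B_*\|_F^2+\frac Rk\operatorname{tr}(I-\lambda A^{-1})\le2\lambda R. \tag{7}$$
Now $f(S)-R=\operatorname{tr}(D^\top Hw(H)D)\ge0$. Since $T_q(u)^2\le1+(2u)^{2q}$ for $u\ge0$,
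$$f(S)-R\le\frac\Lambda{q^2}\Big(1+(4\|H\|/\Lambda)^q\Big)\|D\|_F^2 .$$
The matrix $H$ depends only on $\mathbf Y$. So (7) and Lemma S1 give $0\le\mathbb E\widehat R-R\le4\Lambda\lambda R/q^2$.

*Second moment.* Condition on the first $k$ pairs and apply Lemma S2 with $m=n-k\ge k$. Let $U_1,U_2$ be the row blocks of $S^{1/2}$, so that $U_1U_1^\top=H$ and $U_2U_2^\top=F$. The blocks $H',h',F'$ of the perturbed matrix differ from $H,h,F$ by $m^{-1/2}U_i(Z+Z^\top)U_j^\top$.

Apply (5) to the real and imaginary parts of $Z$. Use also $\mathbb E\|U_1ZU_2^\top\|_F^2=\operatorname{tr}H\operatorname{tr}F$ and $\operatorname{tr}H\le m$. This gives
$$\big\|\,\|H'\|\,\big\|_{L^{4q}}\le C(1+\|H\|),\qquad \big\|\,\|h'\|_F\big\|_{L^8}^2\le C(1+\|H\|)\operatorname{tr}F,\qquad \|\operatorname{tr}F'\|_{L^2}\le C\operatorname{tr}F.$$
The absolute coefficients of $T_q$ sum to at most $3^q$, so $\|\pi(H')\|\le9^q(1+\|H'\|)^q$. By Cauchy–Schwarz, the conditional second moment of $\widehat R$ is at most
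$$C^q(1+\|H\|)^{2q+2}(\operatorname{tr}F)^2 .$$
Finally, $\operatorname{tr}F\le R+\|H\|\|D\|_F^2$. Hence (7) gives $\mathbb E[(\operatorname{tr}F)^2\mid\mathbf Y]\le C(1+\|H\|)^2\lambda^2R^2$. Lemma S1 with $s=2q+4$ yields $\mathbb E\widehat R^2\le C^q\lambda^2R^2$. ∎

### S2. Proof of Theorem 1

Choose $\varepsilon\in(0,1/2)$ with $(1+2\varepsilon)/(1-\varepsilon)+\varepsilon\le\tau$. If $n>M$, use (2). Otherwise let $q$ be the largest odd integer not exceeding
$$\min\{n/100,\ \log V/(2\log C_0)\}.$$
In that case $N\le2M$, so the hypothesis makes $\min\{N,\log V\}$ large. Thus $q\ge3$ and $q\ge c\min\{N,\log V\}$. For large enough $C_\tau$, the relative bias in Proposition 1 is at most $\varepsilon$.

We have $R\le\gamma$, and (1) gives $R_\nu(P)\ge1/(3M\gamma)$. In both cases, averaging also over $\nu$,
$$R_\nu(P)\le\mathbb E\widehat R\le(1+\varepsilon)R_\nu(P),\qquad \mathbb E\widehat R^2\le9\sqrt V(M\gamma)^6R_\nu(P)^2 .$$

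Let the number of groups be the least odd $s\ge8\log(3M\gamma|\mathcal A|^M/\varepsilon)$, which is $O_\tau((\gamma|\mathcal A|)^2)$. The assumption on $V$ gives each group at least $36\sqrt V(M\gamma)^6/\varepsilon^2$ voxels. By Chebyshev's inequality, each group average is within $\varepsilon R_\nu(P)$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-s/8}$.

All medians are therefore accurate outside an event of probability $\varepsilon/(3M\gamma)$. When they are, the risk ratio is at most $(1+2\varepsilon)/(1-\varepsilon)$. By (1), it never exceeds $3M\gamma$. Its mean is thus at most $\tau$. ∎

### S3. Proof of Lemma 1

Let $u_p(x)=\langle p,x\rangle^{2\ell}$ for $p\in\mathcal A$. As $\ell\to\infty$, the matrix $(u_p(p'))$ tends to $I$, each $\|u_p\|$ tends to $0$, and $\sup_x\sum_pu_p(x)$ tends to $1$.

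Inverting that matrix gives even polynomials $f_p$ with $f_p(p')=\mathbf 1\{p=p'\}$ and $f_p-u_p\to0$ uniformly. Put $f_0=1-\sum_pf_p$, which vanishes on $\mathcal A$. Then $\|f_0\|\to1$, and $|f_0|+\sum_p|f_p|\le2$ everywhere for large $\ell$. Define
$$X-\mu=\sqrt\kappa\Big(yf_0+\sum_pz_pf_p\Big).$$
Its pointwise variance is at most $8\kappa=\gamma$. Measuring $X$ at $p$ is equivalent to the measurement in the scalar model. The $z$ terms tend to zero in $L^2$, so $R_\nu(P)\to\kappa v(P)$ and $\mathbb E_\nu\operatorname{tr}\Sigma\to\kappa\,\mathbb Ey^2>1$. There are finitely many models and designs. One large $\ell$ therefore gives (b) and membership in $\mathcal C_\gamma$.

It remains to choose the mean. Let $S$ be the covariance of $(y,z)$ and put $s_0=2(|\mathcal A|+1)$, so that $S\preceq s_0I$. Given $S$, draw the coefficients of $\mu/\sqrt\kappa$ in the basis $(f_0,(f_p))$ from $\mathcal N(0,(s_0I-S)/N)$. The sample mean of the coefficients of $X/\sqrt\kappa$ is then $\mathcal N(0,s_0I/N)$, independently of $S$ and of the $n$ contrasts. The sample mean and the contrasts determine the data, which proves (a). ∎

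### S4. A Family of Signed Wishart Measures

For a finite signed measure $\omega$ on positive semidefinite matrices, write $\widehat\omega(\Theta)=\int e^{-\operatorname{tr}\Theta\Omega}\,d\omega(\Omega)$ for $\Theta\succeq0$. This transform determines $\omega$. Let $\|\omega\|$ be the total variation norm and put $Q=(I+2\Theta)^{-1}$. From here on, $e_j(\cdot)$ is the sum of the principal $j\times j$ minors, and $(r)_j=r!/(r-j)!$.

**Lemma S3.** *For integers $0\le j\le\min\{a,r\}$, there is a signed measure $\omega_j$ on positive semidefinite $a\times a$ matrices with*
$$\widehat\omega_j=\det(Q)^{r/2}e_j(Q-I),\qquad \|\omega_j\|^2\le(j+1)\binom aj\Big/\binom rj .$$

*Proof.* For an $a\times r$ matrix $G$, let $\phi(G)=e_j(GG^\top)$. By the Cauchy–Binet formula, $\phi$ is the sum of the squared $j\times j$ minors of $G$. If the columns of $G$ are independent $\mathcal N(0,U)$, then
$$\mathbb E\phi=(r)_j\,e_j(U). \tag{8}$$
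Equivalently, $(e^{\Delta_U/2}\phi)(0)=(r)_je_j(U)$, where $\Delta_U=\sum_{i,i',l}U_{ii'}\partial_{il}\partial_{i'l}$. This is a polynomial identity, so it holds for every symmetric $U$.

Put $\psi=e^{-\Delta_I/2}\phi$. For standard Gaussian $G$, let $\omega_j$ be the law of $GG^\top$ weighted by $\psi(G)/(r)_j$. Multiplying the Gaussian density by $e^{-\operatorname{tr}\Theta GG^\top}$ changes the column covariance to $Q$ and contributes the factor $\det(Q)^{r/2}$. Under that covariance, $\mathbb E\psi=(e^{\Delta_{Q-I}/2}\phi)(0)$. This gives the stated transform.

The passage from $\phi$ to $\psi$ replaces monomials by Hermite polynomials. Since $\phi$ is homogeneous, $\mathbb E\psi^2=\phi(\partial)\phi$. The operator given by one squared minor has order $\deg\phi$ and involves only its own $j^2$ variables. We may therefore set all other variables to zero, which leaves only that squared minor.

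Cayley's identity for $j\times j$ matrices [13] states that $\det(\partial)\det^s=s(s+1)\cdots(s+j-1)\det^{s-1}$. It gives $\det(\partial)^2\det^2=j!\,(j+1)!$. Hence
$$\mathbb E\psi^2=\binom aj\binom rj\,j!\,(j+1)!,$$
and the bound follows from $\|\omega_j\|^2\le\mathbb E\psi^2/(r)_j^2$. ∎

### S5. Proof of Lemma 2

*Nodes.* Put $\alpha=\delta/(4t^2)$, $x_0=0$, and
$$x_i=\alpha+(1-\alpha)\sin^2\frac{(i-1)\pi}{2t},\qquad i=1,\dots,t+1.$$
Let $\ell_i$ be the Lagrange weights with $u(0)=\sum_{i\ge1}\ell_iu(x_i)$ for every polynomial $u$ of degree at most $t$. They sum to one and have signs $(-1)^{i-1}$. Taking $u(x)=T_t((1+\alpha-2x)/(1-\alpha))$ gives
$$\sum_i|\ell_i|=\cosh(2t\operatorname{artanh}\sqrt\alpha)\le\cosh(1.1\sqrt\delta)\le1+\delta .$$

Define a good random node with probabilities proportional to the positive parts $\ell_i^+$. Define a bad random node with probabilities proportional to $1$ at $x_0$ and to the negative parts $\ell_i^-$ elsewhere. The two normalizing constants agree, and so do the first $t$ moments. The good node is never zero. The bad node is nonzero with probability at most $\delta$.

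*Matrices.* Form a diagonal block by deleting the random node from $x_0,\dots,x_{t+1}$ and listing each remaining node twice. Let $\Omega_0$ be the direct sum of $g$ independent such blocks and $I_{d/2}$. Put $\Omega=O\Omega_0O^\top$, with $O$ Haar orthogonal.

A block contributes two kernel dimensions exactly when the deleted node is nonzero. This gives (b). Since $x_{i+1}\ge\frac34(i/t)^2$, we have $\sum_{i\ge1}1/x_i\le7t^2/\delta$. Thus $\operatorname{tr}\Omega^+\le14gt^2/\delta+d/2\le18gt^2/\delta$, which is (a).

*Sample laws.* The sample is distributed as $O\Omega_0^{1/2}G$, with $G$ a standard Gaussian $d\times n$ matrix. Its conditional law given the Gram matrix $G^\top\Omega_0G$ does not depend on $\Omega_0$. So it suffices to compare the Gram matrices.

A doubled eigenvalue $x$ contributes the factor $\det(I+2x\Theta)^{-1}$ to the transform of the Gram matrix. Deleting it multiplies the transform by $\det(I+2x\Theta)$. The identity block contributes $\det(Q)^{r/2+1}$, where $r=d/2-2\ge8n$. Moreover,
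$$\det(Q)\det(I+2x\Theta)=\det\big(I+(1-x)(Q-I)\big)=\sum_{j=0}^n(1-x)^je_j(Q-I).$$

Changing one block from good to bad therefore changes the law of the Gram matrix by the convolution of a probability measure with
$$\sum_{t<j\le n}\beta_j\,\omega_j .$$
Here $\omega_j$ comes from Lemma S3 with $a=n$, and $\beta_j$ is the difference between the two means of $(1-x)^j$. It vanishes for $j\le t$ and always satisfies $|\beta_j|\le1$.

The sum is empty if $n\le t$. In general $\|\omega_j\|^2\le(j+1)8^{-j}\le4^{-j}$, so the sum has norm at most $2^{-t}$. Changing the $g$ blocks in turn proves (c). ∎

### S6. Proof of Lemma 3

*A signed measure on singular matrices.* Let $G$ be a standard Gaussian $m\times n$ matrix. For $k\le n$, let $\eta_k$ be the law of $GG^\top$ weighted by $e_k(GG^\top)/(n)_k$. Let $\eta_m$ be the standard $m\times m$ Wishart law with $n+2$ degrees of freedom. These are positive, orthogonally invariant measures, and by (8),
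$$\widehat\eta_k=\det(Q)^{n/2}e_k(Q),\qquad 0\le k\le m.$$
The signed measure $\eta=\sum_{k\le n}(-1)^{n-k}\eta_k$ is carried by matrices of rank $n$. Its transform is
$$\det(Q)^{n/2}\big(\det Q-\det(Q-I)\big)=\det(Q)^{n/2}\sum_{j\le n}e_j(Q-I).$$
So $\eta=\sum_{j\le n}\omega_j$, with $a=m$ and $r=n$ in Lemma S3. Hence
$$\|\eta\|\le\sum_{j=0}^n\sqrt{\frac{(j+1)m}{m-j}}\le2m^{3/2}.$$

*Truncation.* Under $\eta_k$, put $\theta=\operatorname{tr}\Omega+\chi^2_{2(m-k)}$, with an independent chi-square variable. For $s\ge0$ and $Q_s=((1+2s)I+2\Theta)^{-1}$,
$$\int\mathbb E\,e^{-\operatorname{tr}\Theta\Omega-s\theta}\,d\eta_k=(1+2s)^{k-m}\det(Q_s)^{n/2}e_k(Q_s). \tag{9}$$
The alternating sum of (9) over $0\le k\le m$ is
$$(1+2s)^{-m}\det(Q_s)^{n/2}\det\big(I-(1+2s)Q_s\big).$$
This vanishes for all $s$ when $\Theta$ is singular. By uniqueness of the Laplace transform in $s$, the alternating sum still vanishes when $e^{-s\theta}$ is replaced by $\mathbf 1\{\theta\le\theta_0\}$.

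Take $\theta_0=4m(m+1)$. Let $\eta_k'$ be $\eta_k$ weighted by $\mathbb P(\theta\le\theta_0\mid\Omega)$, and put $\eta'=\sum_{k\le n}(-1)^{n-k}\eta_k'$. We have shown that
$$\widehat{\eta'}(\Theta)=\widehat{\eta'_m}(\Theta)\quad\text{for every singular }\Theta\succeq0. \tag{10}$$

At $\Theta=0$, (9) shows that the distribution of $\theta$ under $\eta_k$ is $\binom mk$ times the $\chi^2_{m(m+1)}$ law. The Chernoff bound gives $\mathbb P(\chi^2_{m(m+1)}>\theta_0)\le5^{-m(m+1)/2}$. Therefore $\|\eta-\eta'\|\le1$ and $\|\eta_m-\eta_m'\|\le1/125$.

*The two laws.* Let $\eta'=\eta'_+-\eta'_-$ be the Jordan decomposition. By (10) at $\Theta=0$, the positive measures $\eta'_+$ and $\eta_m'+\eta'_-$ have the same mass $m_0\in(0,3m^{3/2}]$. Divide both by $m_0$ and rescale the matrices by $1/\theta_0$. These are the good and bad laws, respectively. Both have trace at most one, and the good law is orthogonally invariant of rank $n$.

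The characteristic function of an $n$-sample law at $(u_1,\dots,u_n)$ is the transform at $\Theta=\frac12\sum_iu_iu_i^\top$. This matrix is singular, so (10) shows that the two $n$-sample laws are equal.

Under $\eta_m$, the residual variance of the last coordinate is $\chi_2^2$, by the Bartlett decomposition. It exceeds one with probability $e^{-1/2}>0.6$. Its mean under the bad law is therefore at least $1/(2m_0\theta_0)\ge cm^{-7/2}$. ∎
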